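\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{Example}{Example}

\title{Skipping cycles in just-in-time synthesis: the subharmonic gain of the ribosome flow model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system that \emph{entrains} inherits the period of its input. We ask whether the best input, in turn, inherits the period of the objective. We consider the ribosome flow model with $n$ sites, a controlled initiation rate, and constant elongation and exit rates. The price of initiation and the demand for the product are $T$-periodic, and the average expenditure is fixed. The \emph{subharmonic gain} is the ratio between the best weighted throughput of $kT$-periodic inputs and that of $T$-periodic inputs. For one site it equals one. We show that for every $n\geq2$ it can exceed one, even when all the constant rates are equal. Our main result is that, for each fixed $k\geq 2$, its supremum over all rates, periods, weights, budgets and control bounds is $e^{(4+o(1))n}$. The gain arises because resources saved over several cycles can pay for a traffic jam that holds ribosomes until their product is needed. If the elongation and exit rates can be lowered at no cost, then the gain is at most $3+2\sqrt2$ for every $n$.
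\end{abstract}

\section{Introduction}

Cells live under recurring schedules, such as the solar day and the cell cycle. The resources for protein synthesis may be plentiful in one phase of such a schedule, while the product is needed in another. It is then natural to regard an oscillating regulatory signal as the solution of a ``just-in-time'' production problem. Al-Radhawi, Margaliot and Sontag~\cite{AMS} gave this idea a mathematical form. They proved that constant rates maximize the average throughput in several occupancy models, and showed that this fails when the throughput is weighted by a periodic function. They proposed that an observed oscillation may therefore be a signature of a time-varying objective.

In their formulation the weights and the controls have the same period. Here we ask what is lost by this restriction. If prices and demand repeat every day, can it be much better to work only on alternate days?

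\subsection{Motivation: Occupancy models with time-varying weights}

The \emph{ribosome flow model} (RFM)~\cite{reuveni} describes an mRNA molecule as a chain of $n$ sites with occupancies $x_i(t)\in[0,1]$. With the initiation rate $u(t)\geq0$ as the control, it reads
\begin{equation}\label{eq:rfm}
\dot x_i=f_{i-1}-f_i,\qquad f_0:=u(1-x_1),\qquad f_i:=\lambda_ix_i(1-x_{i+1}),\qquad i=1,\dots,n,
\end{equation}
where $x_{n+1}\equiv0$ and the $\lambda_i$ are positive constants. The output $y:=f_n$ is the protein production rate. We write $M:=x_1+\dots+x_n$ for the total occupancy.

Following~\cite{AMS}, a weight $\alpha(t)$ gives the price of initiation at time $t$, and a weight $\beta(t)$ gives the value of the product. Suppose that initiation is cheap only in the morning and the product is valuable only in the evening. A small batch of ribosomes moves freely and may finish too early. A large batch is slowed by the factors $1-x_{i+1}$, and part of it is still on the chain in the evening. Congestion thus acts as \emph{storage}, and doubling the batch can more than double the useful output.

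\subsection{Subharmonic gain}

We compare the best $kT$-periodic control with the best $T$-periodic control, under the same $T$-periodic weights and the same average expenditure. Let $\Gamma_k(\lambda)$ be the supremum of the ratio of their values over all periods, weights, budgets and control bounds. Our main result (Theorems~\ref{th:lower} and~\ref{th:upper}) is that for all $n,k\geq2$,
\begin{equation}\label{eq:main}
\frac1k\,e^{4n-C\sqrt{n\log n}}\;\leq\;\sup_{\lambda\in(0,\infty)^n}\Gamma_k(\lambda)\;\leq\;Cn^{11}e^{4n}.
\end{equation}
Throughout, $C$ denotes absolute constants. The upper bound depends neither on the rates nor on $k$, and period doubling already attains its exponent. The number $4$ is the reciprocal of the maximal current $\max_x x(1-x)$.

The effect does not need specially chosen rates. When all the $\lambda_i$ are equal, $\Gamma_k>1$ for all $n,k\geq2$, and $\sup_k\Gamma_k$ grows at least like $(e/2)^n$. Its exponential size does depend on the absence of other means of storage: if ribosomes can be paused at no cost, then the ratio is at most $3+2\sqrt2$.

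Earlier work concerns mostly constant weights. The absence of a gain of entrainment was proved for one site in~\cite{sadeghi,katriel,AMS}, and in further cases in~\cite{AMS,ofir}. Massas and Margaliot~\cite{MM} recently proved that, for every $n$, positive continuous periodic rates never yield a higher average production than their means. Thus with constant weights no period offers an advantage. The steady-state production rate is also known to be concave in the rates~\cite{poker}. For time-varying weights, the closest results that we know are for one site and a common period: the analysis of extremals in~\cite{AMS}, and the detailed solution of a scalar problem of this type by Gavish and Katriel~\cite{GK}.

It is a classical idea in optimal periodic control that alternating between regimes pays when returns are not concave~\cite{gilbert}. Our examples are of this kind. What we determine is how far the transient input--output map of the RFM can be from concave. The main step is a pointwise bound on the output of the RFM in terms of the output of the chain without exclusion, which is uniform in the rates and in the input.

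Section~\ref{sec:def} defines the subharmonic gain and treats two examples. Section~\ref{sec:red} reduces lower bounds to a problem posed on one cycle. Section~\ref{sec:rfm} contains the results for the RFM, and Section~\ref{sec:gom} considers downstream modules and pausing. We conclude in Section~\ref{sec:disc}. The longer proofs are collected in the Appendix.

\section{Subharmonic gain}\label{sec:def}

All controls are bounded, measurable and non-negative. We use two standard properties of the RFM. First, it is a monotone control system on $[0,1]^n$~\cite{AS,MT}: if $u\geq\tilde u$ and $x(s)\geq\tilde x(s)$ componentwise, then $x(t)\geq\tilde x(t)$ for $t\geq s$. Since $\dot M=f_0-y$, in this case also
\begin{equation}\label{eq:l1}
M(t)-\tilde M(t)\leq M(s)-\tilde M(s)+\int_s^t(u-\tilde u)(1-x_1).
\end{equation}

Second, it entrains~\cite{MST}: for a periodic control that is bounded away from zero, all solutions converge to a unique solution of the same period.\footnote{For measurable controls this can be seen as follows. By monotonicity, the solutions from the empty and the full state converge to positive periodic solutions $\gamma^-\leq\gamma^+$. Integrating the difference of their equations for $M$ over a period gives $\gamma_1^-=\gamma_1^+$. The $i$th equation in~\eqref{eq:rfm} then gives $\gamma_{i+1}^-=\gamma_{i+1}^+$, by induction on $i$.} We denote the output along this solution by $y_u$. For a constant control the limit is an equilibrium.

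Fix $T>0$ and $0<\ell<q<L$. Fix bounded, measurable, $T$-periodic weights $\alpha>0$ and $\beta\geq0$, where $\alpha$ has mean one and $\beta$ has a positive mean.

\begin{problem}\label{prob}
For an integer $k\geq1$, maximize
\[
J(u):=\frac1{kT}\int_0^{kT}\beta(t)y_u(t)\diff t
\]
over all $kT$-periodic controls with values in $[\ell,L]$ that satisfy $\frac1{kT}\int_0^{kT}\alpha(t)u(t)\diff t=q$.
\end{problem}

For $k=1$ this is the weighted problem of~\cite{AMS} with a single input. Let $V_k$ be the supremum of $J$. Clearly $V_k\geq V_1>0$. We call $V_k/V_1$ the \emph{subharmonic gain}, and set
\[
\Gamma_k(\lambda):=\sup_{T,\ell,q,L,\alpha,\beta}V_k/V_1 .
\]

For a $kT$-periodic function $\psi$, let $\bar\psi(t):=\frac1k\sum_{j=1}^{k}\psi(t+jT)$. If $u$ is admissible with period $kT$, then $\bar u$ is admissible with period $T$, and $J(u)=\frac1T\int_0^T\beta\,\overline{y_u}$. Therefore
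\begin{equation}\label{eq:fold}
\overline{y_u}\leq K y_{\bar u}\ \text{ for all admissible } u\quad\Longrightarrow\quad V_k\leq KV_1 .
\end{equation}

\begin{Example}\label{ex:one}
For $n=1$ the periodic solution satisfies
\[
1-x_1(t)=\lambda_1\int_0^\infty\exp\Big(-\lambda_1s-\int_{t-s}^tu\Big)\diff s .
\]
The right-hand side is convex in $u$, so $y_u(t)$ is concave in $u$ (compare~\cite{GK}). Hence~\eqref{eq:fold} applies with $K=1$, and $\Gamma_k=1$ for all $k$.
\end{Example}

\begin{Example}\label{ex:two}
Let $n=2$ and $\lambda_1=\lambda_2=1$. An impulse of area $A$ takes the empty chain to the state $(p,0)$, with $p=1-e^{-A}$. Let $u=0$ afterwards. Then $\frac{d}{dt}(\log x_1+x_1+x_2)=-1$, so $e^tx_1(t)\to pe^p$. Since $\frac{d}{dt}(e^tx_2)=e^tx_1(1-x_2)$, we obtain
\[
y(t)\sim pe^{p}\,te^{-t}\quad\text{as }t\to\infty .
\]
The factor $pe^p$ is about $0.336$ for $A=0.3$ and $0.708$ for $A=0.6$. Thus one double batch yields about $5\%$ more late product than two separate single batches.
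\end{Example}

\section{Reduction to a single cycle}\label{sec:red}

A change of the time unit does not affect $\Gamma_k$, so from now on we assume that
\[
\min_i\lambda_i=1 .
\]

Fix a bound $L$, a compact \emph{supply window} $I$, a bounded measurable price $\alpha_0\geq0$ on $I$, and a \emph{demand time} $\tau>\max I$. Given $w:I\to[0,L]$, start~\eqref{eq:rfm} from the empty state at time $\min I$, apply $w$ on $I$, and apply $u=0$ afterwards. Let $Y(w):=M(\tau)$. This is the amount of product that is completed after time $\tau$.

\begin{lemma}\label{l:red}
Let $k\geq2$, and let $v:I\to[0,L]$ have cost $b:=\int_I\alpha_0v>0$. Suppose that for some $\delta,Y_1>0$, every $w:I\to[0,L]$ with $\int_I\alpha_0w\leq b/k+\delta$ satisfies $Y(w)\leq Y_1$. Then
\[
\Gamma_k(\lambda)\geq \frac{Y(v)}{kY_1}.
\]
\end{lemma}

\subsection{Two estimates for the total occupancy}

To bound $Y(w)$ we follow the chain through two stages. In the first, a jam drains with current at least about $1/4$. Let $\mu_i:=\sum_{j\leq i}1/\lambda_j$, with $\mu_0:=0$.

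\begin{lemma}\label{l:front}
Let $U(t):=\int_t^\infty f_0$. Suppose that for some $c,t_0\in\R$,
\begin{align*}
U(t)&\leq\max\{0,\,c-t/4\}&&\text{for all }t\geq t_0,\\
U(t_0)+x_1(t_0)+\dots+x_i(t_0)&\leq c+\mu_i/2-t_0/4&&\text{for } i=1,\dots,n.
\end{align*}
Then $M(t)\leq\frac54e^{(2\mu_n+4c-t)/5}$ for all $t\geq t_0$.
\end{lemma}

If $u=0$ for $t\geq0$, then the hypotheses hold for every initial state with $t_0=0$ and $c=n-\mu_n/2$, because $c+\mu_i/2\geq(n+i)/2\geq i$. In this case
\begin{equation}\label{eq:empty}
M(t)\leq\tfrac54e^{(4n-t)/5},\qquad\text{so}\qquad M(t_1)\leq\frac1{4n}\ \text{ for }\ t_1:=4n+5\log(5n).
\end{equation}

In the second stage the chain is almost empty, and it behaves like the \emph{linear chain}
\begin{equation}\label{eq:lin}
\dot z_1=w-\lambda_1z_1,\qquad \dot z_i=\lambda_{i-1}z_{i-1}-\lambda_iz_i,\quad i=2,\dots,n .
\end{equation}
Let $E_1,\dots,E_n$ be independent exponential random variables with rates $\lambda_1,\dots,\lambda_n$. Put $S_i:=E_1+\dots+E_i$, $S_0:=0$ and $S:=S_n$. Let $g$ be the density of $S$, and let $P(t):=\Pr(S>t)$. For the zero initial state, the output $\lambda_nz_n$ of~\eqref{eq:lin} is the convolution $g*w$.

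\begin{lemma}\label{l:low}
Let $s\leq t$.
\begin{enumerate}
\item[(i)] If $M\leq1/2$ on $[s,t]$, then $M(t)\leq M(s)P\big(\frac{t-s}2\big)+\int_s^tf_0(r)P\big(\frac{t-r}2\big)\diff r$.
\item[(ii)] If $M(s)+\int_s^tf_0\leq\frac1{2n}$, then $M(t)\leq e\big[M(s)P(t-s)+\int_s^tf_0(r)P(t-r)\diff r\big]$.
\end{enumerate}
\end{lemma}

The three lemmas are proved in the Appendix.

\section{The RFM with controlled initiation}\label{sec:rfm}

We first record how long a jam lasts. Suppose that the last $m$ rates equal one. Let $x^*$ be the equilibrium for $u\equiv L$, and let $R$ be its output. If $R>1/4$, then for $i>n-m$,
\[
x_i^*-x_{i+1}^*=\frac{R-x_{i+1}^*(1-x_{i+1}^*)}{1-x^*_{i+1}}\geq R-\frac14 .
\]
Summing over these $i$ shows that $R\leq\frac14+\frac1m$ in all cases. A solution that starts from the empty state with $u\leq L$ stays below $x^*$, so $y\leq R$. Hence, for such a solution,
\begin{equation}\label{eq:last}
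M(\tau)\geq M(0)-\Big(\frac14+\frac1m\Big)\tau,\qquad\tau\geq0 .
\end{equation}

\subsection{Equal rates}

\begin{theorem}\label{th:equal}
Let $n\geq2$ and $\lambda_1=\dots=\lambda_n$. Then $\Gamma_k(\lambda)>1$ for every $k\geq2$, and
\[
\sup_k\Gamma_k(\lambda)\geq C^{-1}(e/2)^n .
\]
\end{theorem}

\begin{proof}
The common rate is one. Put $\pi_j(t):=t^je^{-t}/j!$, so that $P=\pi_0+\dots+\pi_{n-1}$ on $[0,\infty)$. Let $Y_0(A)$ be the value of $M(\tau)$ for $u=0$ and $x(0)=(p,0,\dots,0)$, where $p=1-e^{-A}$. The function $Y_0$ is continuous and non-decreasing.

Relative to the linear chain, the RFM adds $x_ix_{i+1}$ to $\dot x_i$ and subtracts it from $\dot x_{i+1}$. Variation of constants gives
\[
Y_0(A)=pP(\tau)+\sum_{i=1}^{n-1}\int_0^\tau x_i(s)x_{i+1}(s)\,\pi_{n-i}(\tau-s)\diff s .
\]
On $[0,\tau]$ we have $x_i=p\pi_{i-1}+O(p^2)$. Hence
\[
Y_0(A)=AP(\tau)+A^2\big(Q(\tau)-P(\tau)/2\big)+O(A^3),
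\]
where $Q(\tau):=\sum_{i=1}^{n-1}\int_0^\tau\pi_{i-1}(s)\pi_i(s)\pi_{n-i}(\tau-s)\diff s$. The term $i=1$ alone gives
\[
Q(\tau)\geq\pi_{n-1}(\tau)\int_0^\tau se^{-s}(1-s/\tau)^{n-1}\diff s=(1+o(1))P(\tau)\quad\text{as }\tau\to\infty .
\]
Fix $\tau$ with $Q(\tau)>P(\tau)/2$. Then fix a small $A>0$ with $Y_0(A)>kY_0(A/k)$.

Take $I=[0,s]$, $\alpha_0\equiv1$ and $v\equiv L:=A/s$. If $\int_Iw\leq A$, then $1-x_1\geq e^{-A}$ on $I$. Consequently $-\log(1-x_1(s))=\int_Iw+O(s)$, and $x_i(s)=O(s)$ for $i\geq2$. Thus $Y(w)=Y_0(\int_Iw)+O(s)$, uniformly in $w$. Applying Lemma~\ref{l:red} and letting $s,\delta\to0$ gives $\Gamma_k\geq Y_0(A)/(kY_0(A/k))>1$.

For the second claim we may assume that $n\geq5$. Take $v\equiv L:=1$. The equilibrium is unique, and the equations are invariant under $x_i\mapsto1-x_{n+1-i}$, so its total occupancy is $n/2$. Choose $I=[-W,0]$ so long that $v$ gives $M(0)\geq n/2-1$. Let
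\[
\tau:=\frac{n/2-2}{1/4+1/n}\geq2n-16,\qquad \alpha_0(t):=P(\tau-t).
\]
Then $Y(v)\geq1$ by~\eqref{eq:last}. Markov's inequality for $e^{S/2}$ gives $P(t)\leq2^ne^{-t/2}$, so
\[
b\leq2^{n+1}e^{-\tau/2}\leq2e^8(2/e)^n .
\]
Take $\delta=b/k$. The price $\alpha_0$ is bounded away from zero on $I$. Hence, for large $k$, the condition $\int_I\alpha_0w\leq2b/k$ implies $\int_Iw\leq1/(2n)$. Lemma~\ref{l:low}(ii) then gives $Y(w)\leq e\int_I\alpha_0w\leq2eb/k$. By Lemma~\ref{l:red}, $\Gamma_k\geq1/(2eb)$.
\end{proof}

\subsection{General rates: the lower bound}

A larger gain is obtained from a long fast segment followed by a short slow one. A jam that fills the fast segment needs time about $4n$ to leave. Without a jam, the occupancy decays roughly like $e^{-t}$.

\begin{theorem}\label{th:lower}
For every $n\geq2$ there is a rate vector $\lambda$ such that, for all $k\geq2$,
\[
\Gamma_k(\lambda)\geq\frac1k\exp\big(4n-C\sqrt{n\log n}\,\big).
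\]
\end{theorem}

\begin{proof}
Since $\Gamma_k\geq1$, we may assume that $n$ is large. Let $m:=\lceil\sqrt{n/\log n}\,\rceil$, and set
\[
\lambda_1=\dots=\lambda_{n-m}=n^2,\qquad\lambda_{n-m+1}=\dots=\lambda_n=1,\qquad L=\frac14+\frac2m\leq1 .
\]

\emph{The full budget maintains a jam.} The equilibrium for $u\equiv L$ has $R\leq L-1/m$, so $x_1^*=1-R/L\geq1/m$. If $i\leq n-m$ and $x_i^*\geq1/m$, then $1-x_{i+1}^*=R/(n^2x_i^*)\leq1/n$. By induction, $\sum_ix_i^*\geq n-m-1$. Take $v\equiv L$ on $I=[-W,0]$, where $W\geq8n$ is so large that $M(0)\geq n-m-2$. Let
\[
\tau:=\frac{n-m-3}{1/4+1/m}=4n-O(m+n/m).
\]
Then $Y(v)\geq1$ by~\eqref{eq:last}.

\emph{Half of the budget does not.} Let $\alpha_0$ equal one on $[-8n,0]$ and zero on the rest of $I$. Then $b=8nL$. Take $\delta=1$, and let $w:I\to[0,L]$ satisfy $\int_I\alpha_0w\leq b/k+1$. For the corresponding solution,
\[
U(-8n)\leq n+\frac{8n}m+1,\qquad U(t)\leq L|t|\leq\frac{|t|}4+\frac{16n}m\ \text{ for }t\in[-8n,0],
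\]
and $U(t)=0$ for $t\geq0$. Since $M\leq n$, Lemma~\ref{l:front} applies with $t_0=-8n$ and $c=16n/m+1$. As $\mu_n\leq m+1$, we obtain $M(t_2)\leq1/(4n)$ at the time
\[
t_2:=2\mu_n+4c+5\log(5n)=O(m+n/m).
\]
For large $n$ we have $0<t_2<\tau$, and Lemma~\ref{l:low}(ii) gives $Y(w)\leq P(\tau-t_2)$.

For $\theta=1-1/n$ we have $\mathbb E e^{\theta S}=\prod_i\frac{\lambda_i}{\lambda_i-\theta}\leq2n^m$. Hence
\[
Y(w)\leq2n^me^{-\theta(\tau-t_2)}=\exp\big(-4n+O(m\log n+n/m)\big).
\]
The result follows from Lemma~\ref{l:red} and the choice of $m$.
\end{proof}

\begin{remark}
The gain is not a ratio of two negligible yields. With $\tau=2n$ the same proof gives $Y(v)\geq n/2-o(n)$, whereas every control with half of the budget has $Y(w)\leq e^{-2n+o(n)}$.
\end{remark}

\subsection{General rates: the upper bound}

Exclusion can only lower the cumulative output, but by delaying ribosomes it can raise the output at a given moment. The next result limits this effect.

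\begin{proposition}\label{p:point}
Let $n\geq2$. There is a constant $K_n\leq Cn^9e^{4n}$, independent of the rates and of the control, such that every solution of~\eqref{eq:rfm} that starts from the empty state satisfies
\[
y(t)\leq K_n\,(g*f_0)(t)\quad\text{for all }t .
\]
\end{proposition}

The proof is in the Appendix. The bound implies that the output is concave in the control up to a constant factor.

\begin{theorem}\label{th:upper}
Let $n\geq2$. Let $y^1,\dots,y^k$ be the outputs of~\eqref{eq:rfm} for controls $u^1,\dots,u^k$, and let $\hat y$ be the output for the control $\frac1k\sum_ju^j$, all with $x(0)=0$. Then
\begin{equation}\label{eq:conc}
\frac1k\sum_{j=1}^ky^j(t)\leq40n^2K_n\,\hat y(t)\quad\text{for all }t\geq0 .
\end{equation}
Consequently, $\Gamma_k(\lambda)\leq Cn^{11}e^{4n}$ for all $k$ and all $\lambda$.
\end{theorem}

\begin{proof}
Let $f_0^j$ be the inflow under $u^j$. The flow across a link with rate one is at most one, and the sites before this link hold at most $n$. Hence the integral of $f_0^j$ over any interval of length $4n$ is at most $5n$. Define
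\[
v:=\frac1{20n^2}\cdot\frac1k\sum_jf_0^j .
\]
Then $v\leq\frac1k\sum_ju^j$, and the integral of $v$ over any interval of length $4n$ is at most $1/(4n)$.

Let $x$ be the solution with control $v$ and $x(0)=0$. We have $P(2nj)\leq2^{-j}$, by~\eqref{eq:P2} in the Appendix. As long as $M\leq1/2$, Lemma~\ref{l:low}(i) therefore gives
\[
M(t)\leq\frac1{4n}\sum_{j\geq0}P(2nj)\leq\frac1{2n}<\frac12 .
\]
By continuity, $M\leq1/(2n)$ at all times. With $\vartheta:=1-1/(2n)$, it follows that
\[
\dot x_1\geq\vartheta v-\lambda_1x_1,\qquad\dot x_i\geq\vartheta\lambda_{i-1}x_{i-1}-\lambda_ix_i,\quad i\geq2 .
\]
Thus $\lambda_nx_n\geq\vartheta^n\,g*v\geq\frac12\,g*v$. Monotonicity and Proposition~\ref{p:point} now yield
\[
\hat y\geq\lambda_nx_n\geq\frac1{40n^2}\cdot\frac1k\sum_jg*f_0^j\geq\frac1{40n^2K_n}\cdot\frac1k\sum_jy^j ,
\]
which is~\eqref{eq:conc}.

Finally, let $u$ be admissible in Problem~\ref{prob}. Apply~\eqref{eq:conc} to $u^j(t):=u(t+jT)$ at the times $t+NkT$, and let the integer $N$ tend to infinity. Entrainment gives $\overline{y_u}\leq40n^2K_n\,y_{\bar u}$, and~\eqref{eq:fold} completes the proof.
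\end{proof}

\section{Subharmonic gain in generalized occupancy models}\label{sec:gom}

Suppose that, as in the cascades of~\cite{AMS}, the output of the RFM drives a stable positive linear system with impulse response $\chi\geq0$. Weighting the output of the cascade by $\beta$ is the same as weighting $y_u$ by $\int_0^\infty\chi(s)\beta(t+s)\diff s$, which is again non-negative and $T$-periodic. So Example~\ref{ex:one} and the bound on $\Gamma_k$ in Theorem~\ref{th:upper} hold for such cascades, whatever the dimension of the linear block. In particular, a one-site bottleneck followed by a linear chain, which approximates the RFM when initiation is slow~\cite{AMS}, has gain one.

We next allow ribosomes to be paused. Replace each $\lambda_i$ in~\eqref{eq:rfm} by an additional $kT$-periodic control $\nu_i(t)\in[0,\lambda_i]$ that carries no cost. Let $V_k^{\rm p}$ be the supremum of the objective in Problem~\ref{prob} over all such controls and all their $kT$-periodic solutions.

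\begin{theorem}\label{th:pause}
For all $n$, $k$, rates and data of Problem~\ref{prob}, we have $V_k^{\rm p}\leq(3+2\sqrt2)\,V_1^{\rm p}$.
\end{theorem}

\begin{proof}
Let $x$ be a $kT$-periodic solution with initiation rate $u$ and flows $f_i$. Put $\theta:=3-2\sqrt2$, so that $(1-\theta)/2=\sqrt\theta$. Define the $T$-periodic functions
\[
z_i:=\theta\bar x_i+(1-\theta)/2,\quad i=1,\dots,n,\qquad z_{n+1}:=0 .
\]
For $i\leq n$, both $z_i$ and $1-z_i$ are at least $\sqrt\theta$, and $\dot z_i=\theta\bar f_{i-1}-\theta\bar f_i$. Hence $z$ is a solution, with output $\theta\bar f_n$, for the $T$-periodic controls
\[
u':=\frac{\theta\bar f_0}{1-z_1}\leq\bar u,\qquad\nu_i':=\frac{\theta\bar f_i}{z_i(1-z_{i+1})}\leq\bar f_i\leq\lambda_i .
\]
Now replace $u'$ by the admissible control $\bar u$, and keep the $\nu_i'$. The system is still monotone. So the solution from $z(0)$ stays above $z$, and its values at the times $jT$ are non-decreasing in $j$. It therefore converges to a $T$-periodic solution above $z$, whose output is at least $\theta\bar f_n$. Thus $V_1^{\rm p}\geq\theta V_k^{\rm p}$.
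\end{proof}

\section{Discussion}\label{sec:disc}

Entrainment guarantees that the state of the RFM has the period of the control. We showed that, from two sites on, the best control need not have the period of the objective. With initiation as the only control, the worst-case loss from imposing that period is a factor of $e^{(4+o(1))n}$. This qualifies the reading of oscillations as signatures of time-varying objectives: a rhythm of two days can serve a daily objective better than any daily rhythm. It also shows that a numerical solution of the weighted problem on one period can be far from the long-run optimum.

These are worst-case statements. Our examples use prices that vary strongly along the cycle, a small basal rate $\ell$, and a budget that can be carried from one cycle to the next. We do not claim that gains of this size occur at physiological parameters.

Several questions remain. For equal rates, our bounds on the exponential growth of $\sup_k\Gamma_k$ have the bases $e/2$ and $e^4$, and we do not know the true one. We have not optimized the lower-order factors in~\eqref{eq:main} or the constant in Theorem~\ref{th:pause}. It would also be interesting to know whether a gain is possible when only one of the two weights varies in time.

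\section*{Appendix: Additional Proofs}

\subsection*{A.1\quad Preliminaries}

Fix an index $a$ with $\lambda_a=1$, and let $S':=S-E_a$. We use four properties of the linear chain:
\begin{align}
&P(t-s)\leq e^sP(t)\ \text{ for }s\geq0,\label{eq:P1}\\
&P(2nj)\leq2^{-j}\ \text{ for }j=0,1,\dots,\qquad P(t)\leq3n\,g(t)\ \text{ for }t\geq2n,\label{eq:P2}\\
&\Pr(S'\leq t)\leq e^tg(t)\ \text{ for }t>0,\label{eq:P3}\\
&\Pr(S\leq2t)\leq2^n\Pr(S\leq t)\leq2^ne^tg(t)\ \text{ for }t>0.\label{eq:P4}
\end{align}
Conditioning on $S'$ gives $P(t)=\mathbb E\min\{1,e^{S'-t}\}$ and $g(t)=\mathbb E[e^{S'-t}\mathbf 1_{S'\leq t}]$. These imply~\eqref{eq:P1} and~\eqref{eq:P3}.

A sum of independent exponential variables has a non-decreasing hazard rate $g/P$~\cite{BP}. Thus $-\log P$ is convex on $[0,\infty)$ and vanishes at zero. Since $\mathbb ES\leq n$, we have $-\log P(2n)\geq\log2>2/3$. This gives both parts of~\eqref{eq:P2}.

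For~\eqref{eq:P4}, write $\Pr(S\leq2t)$ as the integral of $\prod_i\lambda_ie^{-\lambda_is_i}$ over a simplex and substitute $s_i=2s_i'$. The second inequality follows from $S'\leq S$ and~\eqref{eq:P3}.

We also use the following form of the \emph{maximum principle} for differential inequalities. Let $d_1,\dots,d_r$ be locally Lipschitz, with $d_i(t_0)\leq0$. Suppose that, for almost every $t$, we have $\dot d_i(t)\leq0$ whenever $d_i(t)=\max_jd_j(t)>0$. Then $\max\{0,d_1,\dots,d_r\}$ is non-increasing, so all the $d_i$ remain non-positive.

As is customary for traffic models and exclusion processes~\cite{KK}, we work with cumulative flows. Let $h_0$ be a primitive of $f_0$, and set $h_i:=h_0-x_1-\dots-x_i$. Then $\dot h_i=f_i$ and $x_i=h_{i-1}-h_i$.

\begin{lemma}\label{l:comp}
Let $H_0,\dots,H_n$ be locally Lipschitz on $[t_0,\infty)$, with $X_i:=H_{i-1}-H_i\in[0,1]$ and $X_{n+1}:=0$. Suppose that $H_0\leq h_0$, and that for $i=1,\dots,n$,
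\[
\dot H_i\leq\lambda_iX_i(1-X_{i+1}),\qquad H_i(t_0)\leq h_i(t_0).
\]
Then $H_i\leq h_i$ on $[t_0,\infty)$ for all $i$.
\end{lemma}

\begin{proof}
If $H_i-h_i$ is positive and maximal over $i$, then $i\geq1$, $X_i\leq x_i$ and $X_{i+1}\geq x_{i+1}$. Hence $\dot H_i\leq f_i=\dot h_i$, and the maximum principle applies.
\end{proof}

\subsection*{A.2\quad Proof of Lemma~\ref{l:front}}

We compare the solution with a front that travels at speed $1/2$. Let
\[
\phi(\xi):=\tfrac54\log(1+e^{2\xi/5}),\qquad\rho:=\phi'.
\]
Then $\rho$ increases from $0$ to $1/2$, and $\max\{0,\xi/2\}\leq\phi(\xi)\leq\frac54e^{2\xi/5}$. We claim that
\begin{equation}\label{eq:wave}
\rho(\xi-1)\big(1-\rho(\xi+1)\big)\geq\rho(\xi)/2 .
\end{equation}
With $w=e^{2\xi/5}$ and $\zeta=e^{2/5}$, this is equivalent to $(2+\zeta w)(1+w)\geq(\zeta+w)(1+\zeta w)$. The difference of the two sides is $(2-\zeta)+(1+\zeta-\zeta^2)w$, which is positive because $1<\zeta<3/2$.

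Take $h_0=-U$, and let $H_i:=-\phi(\xi_i)$ with $\xi_i(t):=\mu_i+2c-t/2$. The hypotheses give $H_0\leq h_0$ and $H_i(t_0)\leq h_i(t_0)$. Since $\xi_i-\xi_{i-1}=1/\lambda_i\leq1$, we have $X_i\in[0,1/2]$, and
\[
\lambda_iX_i\geq\rho(\xi_i-1),\qquad X_{i+1}\leq\rho(\xi_i+1).
\]
By~\eqref{eq:wave}, $\dot H_i=\rho(\xi_i)/2\leq\lambda_iX_i(1-X_{i+1})$. Lemma~\ref{l:comp} yields $M=h_0-h_n\leq-H_n=\phi(\xi_n)$, and the claim follows.\hfill$\blacksquare$

\subsection*{A.3\quad Proof of Lemma~\ref{l:low}}

In both cases $M\leq1/2$ on $[s,t]$. The partial sums $m_i:=x_1+\dots+x_i$, with $m_0:=0$, satisfy
\[
\dot m_i\leq f_0+\lambda_i(1-M)(m_{i-1}-m_i),\qquad i=1,\dots,n .
\]
Put $\sigma(r,t):=\int_r^t(1-M)$ and $P_i(t):=\Pr(S_i>t)$. On $(0,\infty)$ we have $P_0=0$ and $P_i'=\lambda_i(P_{i-1}-P_i)$. Hence the functions $M(s)P_i(\sigma(s,t))+\int_s^tf_0(r)P_i(\sigma(r,t))\diff r$ satisfy the same system with equality. Their initial value is $M(s)\geq m_i(s)$. Induction on $i$ gives
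\begin{equation}\label{eq:tc}
M(t)\leq M(s)P(\sigma(s,t))+\int_s^tf_0(r)P(\sigma(r,t))\diff r .
\end{equation}
Since $\sigma(r,t)\geq(t-r)/2$, this proves (i).

In case (ii), apply (i) at every time in $[s,t]$ and integrate. As $\int_0^\infty P(r/2)\diff r=2\,\mathbb ES\leq2n$, we obtain $\int_s^tM\leq1$. Thus $\sigma(r,t)\geq t-r-1$, and (ii) follows from~\eqref{eq:tc} and~\eqref{eq:P1}.\hfill$\blacksquare$

\subsection*{A.4\quad Proof of Lemma~\ref{l:red}}

Shift time so that $I=[0,s]$, and take $T>\tau$. By~\eqref{eq:empty}, every solution with $u=0$ on $[s,T]$ has $M(T)\leq\omega:=\frac54e^{(4n+s-T)/5}$.

For a small $\varepsilon>0$, let $\ell:=\varepsilon^2$. On $[0,T)$, let $\beta$ be the indicator of $[\tau,T)$, and let
\[
\alpha:=\alpha_0+\varepsilon\ \text{ on }[0,s],\qquad\alpha:=1/\varepsilon\ \text{ on }(s,T).
\]
Let $u^*$ be the $kT$-periodic control that equals $\max\{v,\ell\}$ on $[0,s]$ and $\ell$ on $(s,kT)$. Its cost $b_\varepsilon:=\int_0^{kT}\alpha u^*$ tends to $b$ as $\varepsilon\to0$.

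Choose the budget so that $u^*$ is admissible. Dividing $\alpha$ by its mean puts this constraint in the form of Problem~\ref{prob}, with $\ell<q<L$ for small $\varepsilon$. By monotonicity,
\[
kTV_k\geq\int_\tau^Ty_{u^*}\geq Y(v)-\omega .
\]

Now let $u$ be admissible and $T$-periodic. For small $\varepsilon$ we have $\int_0^T\alpha u=b_\varepsilon/k\leq b/k+\delta$. Hence $Y(u|_I)\leq Y_1$ and $\int_s^Tu\leq\varepsilon':=\varepsilon(b/k+\delta)$. Along the periodic solution, two applications of~\eqref{eq:l1} give
\[
M(0)=M(T)\leq\omega+\varepsilon',\qquad M(\tau)\leq Y_1+M(0)+\varepsilon'.
\]
Also $\int_\tau^Ty_u\leq M(\tau)+\varepsilon'$. Therefore $TV_1\leq Y_1+\omega+3\varepsilon'$. Let $\varepsilon\to0$, and then $T\to\infty$.\hfill$\blacksquare$

\subsection*{A.5\quad Proof of Proposition~\ref{p:point}}

Extend the solution to the past by $u=0$ and $x=0$. We first bound the total occupancy, and then convert this to a bound on the instantaneous output. Recall that $e^{t_1}=(5n)^5e^{4n}$.

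\begin{lemma}\label{l:mass}
For $n\geq2$, every solution that starts from the empty state satisfies
\[
M(t)\leq4n^2e^{t_1}\int_{-\infty}^tf_0(r)P(t-r)\diff r .
\]
\end{lemma}

\begin{proof}
We may take $t=0$. Denote the integral by $Z$, and let $\eta:=1/(4n)$. If $Z=0$, then $M(0)=0$. If $Z\geq\eta e^{-t_1}$, then the claim follows from $M\leq n$.

Otherwise, define $\tau_*$ by $P(\tau_*)=Z/\eta$. By~\eqref{eq:P1}, $P(t_1)\geq e^{-t_1}$, so $\tau_*>t_1$. Since $P$ is non-increasing, $\int_{-\tau_*}^0f_0\leq Z/P(\tau_*)=\eta$.

Let $s:=t_1-\tau_*<0$. Compare $x$ with the solution whose control is switched off at time $-\tau_*$. By~\eqref{eq:l1} and~\eqref{eq:empty}, $M(s)\leq\eta+\int_{-\tau_*}^sf_0$. Hence $M(s)+\int_s^0f_0\leq2\eta=1/(2n)$. Lemma~\ref{l:low}(ii) and~\eqref{eq:P1} now give
\[
M(0)\leq e\big[2\eta P(\tau_*-t_1)+Z\big]\leq e(2e^{t_1}+1)Z\leq4n^2e^{t_1}Z .\qedhere
\]
\end{proof}

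It suffices to prove the proposition at $t=0$. Let $G:=(g*f_0)(0)=\int_0^\infty f_0(-s)g(s)\diff s$. We treat the inflow before and after time $-2n$ separately, and normalize $h_0(-2n)=0$.

\subsubsection*{The early inflow}

Let $\tilde x$ agree with $x$ up to time $-2n$ and have zero control afterwards. Let $\tilde h_i$ be its cumulative flows, so that $\tilde h_0=0$ on $[-2n,\infty)$. Lemma~\ref{l:mass}, \eqref{eq:P1} and~\eqref{eq:P2} give
\begin{equation}\label{eq:B}
\tilde M(-2)\leq4n^2e^{t_1}\int_{2n}^\infty f_0(-s)P(s-2)\diff s\leq12e^2n^3e^{t_1}G .
\end{equation}
Fix any $B>\tilde M(-2)$. Lemma~\ref{l:comp} with $H=\tilde h$ gives $h_i\geq\tilde h_i\geq\tilde h_n=-\tilde M$ on $[-2n,\infty)$. Since $\tilde M$ is non-increasing there,
\begin{equation}\label{eq:hlow}
h_i(t)\geq-B\quad\text{for all } i\text{ and all }t\geq-2 .
\end{equation}

\subsubsection*{The late inflow}

For $t\geq-2n$, let
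\[
r_i(t):=\int_{-2n}^tf_0(s)\Pr(S_i\leq t-s)\diff s .
\]
Then $r_0=h_0$, and $\dot r_i=\lambda_i(r_{i-1}-r_i)$ for $i\geq1$. On the other hand, $\dot h_i\leq\lambda_i(h_{i-1}-h_i)$ and $h_i(-2n)\leq0=r_i(-2n)$. By induction, $h_i\leq r_i$. Together with~\eqref{eq:hlow}, this has two consequences.

First, the flow across the slowest link satisfies
\begin{equation}\label{eq:fa}
f_a(t)\leq x_a(t)=h_{a-1}(t)-h_a(t)\leq B+r_{a-1}(t)\quad\text{for }t\geq-2 .
\end{equation}

Second, $\int_{-2}^{-1}f_i\leq B+r_i(-1)$ for every $i$. So the mean of $\sum_{i=1}^nf_i/(B+r_i(-1))$ over $[-2,-1]$ is at most $n$, and there is a time $t_0\in[-2,-1]$ such that
\begin{equation}\label{eq:t0}
f_i(t_0)\leq n\big(B+r_i(-1)\big),\qquad i=1,\dots,n .
\end{equation}

\subsubsection*{Propagation to the exit}

For $a\leq i\leq n$ and $t\geq t_0$, define
\[
F_i(t):=nB+n\int_{-2n}^{-1}f_0(s)\Pr(S_i\leq t+1-s)\diff s+\int_{-2n}^tf_0(s)\Pr(S_i-E_a\leq t-s)\diff s .
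\]
These functions are non-increasing in $i$, and for $i>a$ they satisfy
\[
\dot F_i=\lambda_i(F_{i-1}-F_i)\geq0 .
\]
The last term of $F_a$ is $r_{a-1}$, so $f_a\leq F_a$ by~\eqref{eq:fa}. Since $t_0+1\geq-1$, the middle term of $F_i(t_0)$ is at least $nr_i(-1)$. Thus $f_i(t_0)\leq F_i(t_0)$ by~\eqref{eq:t0}.

Differentiating the flows along~\eqref{eq:rfm} gives
\[
\dot f_i=\lambda_i(1-x_{i+1})(f_{i-1}-f_i)+\lambda_ix_i(f_{i+1}-f_i),
\]
where the second term is absent for $i=n$. Suppose that $f_i-F_i$ is positive and maximal over $a\leq i\leq n$. Then $i>a$ and $f_{i-1}-f_i\leq F_{i-1}-F_i$. If $i<n$, then also $f_{i+1}-f_i\leq F_{i+1}-F_i\leq0$. Hence
\[
\dot f_i\leq\lambda_i(1-x_{i+1})(F_{i-1}-F_i)\leq\dot F_i .
\]
By the maximum principle, $y(0)=f_n(0)\leq F_n(0)$. That is,
\[
y(0)\leq nB+n\int_1^{2n}f_0(-s)\Pr(S\leq s+1)\diff s+\int_0^{2n}f_0(-s)\Pr(S'\leq s)\diff s .
\]

In the first integral $s+1\leq2s$, so~\eqref{eq:P4} applies. In the second we use~\eqref{eq:P3}. Letting $B\downarrow\tilde M(-2)$ and using~\eqref{eq:B}, we conclude that $y(0)\leq K_nG$ with
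\[
K_n:=12e^2n^4(5n)^5e^{4n}+(n2^n+1)e^{2n}\leq Cn^9e^{4n}.
\]
This completes the proof.\hfill$\blacksquare$

\end{document}
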